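\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Signs of Schur functions and\\ the splitting of Fermi seas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hermitian Schur measure weights a partition $\lambda$ by the square of a Schur function $s_\lambda[\theta\gamma]$, which is the ground state amplitude of a lattice fermion model. We ask for the sign of this amplitude at a typical $\lambda$, where $\gamma$ is a fixed non-zero real sequence with finite support and $\theta\to\infty$. Outside the Plancherel case, the amplitude takes both signs. We prove that it is positive on every Young diagram near the limit shape if and only if the dispersion $\sum_r 2r\gamma_r\cos r\phi$ has strictly positive derivative as a function of $\cos\phi\in[-1,1]$. This is also the exact condition for negative amplitudes to be exponentially unlikely. If the Fermi sea splits anywhere, the sign is instead asymptotically a fair coin, in every real on-site gauge. For a decreasing dispersion with a multicritical edge, both signs have probability bounded away from zero.
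\end{abstract}

\section{Introduction}

\subsection{Context}

Most of the Schur measures~\cite{Ok} met in combinatorics are built from specialisations at which every Schur function is non-negative. By the Edrei--Thoma theorem~\cite{Ed,Th}, the only such specialisation with finitely many non-zero Miwa times is the Plancherel one. The multicritical measures of Betea, Bouttier and Walsh~\cite{BBW} and the split Fermi sea measures of Walsh~\cite{Wa} avoid this restriction by squaring a Schur function which takes both signs. Here we ask what the square hides: \emph{is the Schur function of a typical partition positive?}

The closest earlier work is by Bocini and St\'ephan~\cite{BS}, who studied signed weights given by a product of two different Schur functions in two Miwa times. They remarked that it is not easy to tell which configurations are negative, and computed the signed density instead. They found regions where it leaves $[0,1]$, which reach every neighbourhood of the Hermitian line once the Fermi sea splits. With two Miwa times the Schur function is a Wronskian of Hermite polynomials, and a bound of Grosu and Grosu~\cite{GG} on its zeros gives positivity at our scale when $\gamma_1=1$ and $|\gamma_2|\le c/\theta$. Olshanski~\cite{Ol} studied when a determinantal measure comes from a free fermion state with non-negative amplitudes, and proved that the discrete sine process does.

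We show that, for any finite number of Miwa times, the typical sign is governed by the Fermi seas. In particular we obtain an asymptotic counterpart of the Edrei--Thoma theorem, in which the Plancherel ray is replaced by an open convex cone.

\subsection{Main model and related results}

Let $\gamma=(\gamma_1,\gamma_2,\ldots)$ be a non-zero real sequence with finite support, let $\theta>0$, and set $\xi(z)=\sum_r\gamma_rz^r$. The Schur function and the Hermitian Schur measure are given by
\begin{equation}\label{eq:JT}
\sum_n h_nz^n=e^{\theta\xi(z)},\qquad s_\lambda[\theta\gamma]=\det_{i,j}h_{\lambda_i-i+j},\qquad \P(\lambda)=e^{-\theta^2\sum_r r\gamma_r^2}s_\lambda[\theta\gamma]^2.
\end{equation}
We study the probabilities $P_\pm:=\P(\pm s_\lambda[\theta\gamma]>0)$, whose sum is $1$. We use the following known facts.

\paragraph{(i) Lattice fermions:} Identify $\lambda$ with the set $S$ of occupied sites $k_i=\lambda_i-i$ (our labels differ from those of~\cite{Wa} by $\frac12$). The unit vector $\psi$ with components proportional to $s_\lambda[\theta\gamma]$ is the ground state considered in~\cite{BBW,Wa}. The operator $c_k^\dagger c_l$ moves a particle from $l$ to $k$, with a factor $-1$ for each particle in between. Expectations in $\psi$ obey Wick's theorem, and $S$ is determinantal~\cite{Ok}. Its kernel is the orthogonal projection
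\begin{equation}\label{eq:K}
K(k,l)=\langle\psi,c_k^\dagger c_l\psi\rangle=\sum_{j\ge1}J_{k+j}J_{l+j},\qquad \sum_nJ_ne^{nu}=e^{\theta V(u)},\qquad V(u):=\xi(e^u)-\xi(e^{-u}).
\end{equation}

\paragraph{(ii) Fermi seas:} Define the dispersion $D$ and the polynomial $p$ by
\[
D(\phi)=\sum_r2r\gamma_r\cos r\phi=p(\cos\phi),
\]
and let $b=\max D$ and $\tilde b=-\min D$. The Fermi sea at $x$ is $I_x=\{\phi\in[-\pi,\pi]:D(\phi)\ge x\}$, and the limit density is $\varrho(x)=|I_x|/2\pi$. For fixed $k,l$ we have~\cite[Section~2.2]{Wa}
\begin{equation}\label{eq:local}
K(\lfloor x\theta\rfloor+k,\lfloor x\theta\rfloor+l)\to K_x(k-l):=\frac1{2\pi}\int_{I_x}e^{i(k-l)\phi}\dd\phi .
\end{equation}

\paragraph{(iii) Edge limits:} Suppose that $D$ decreases on $[0,\pi]$ and that $b-D(\phi)\sim d\phi^{2m}$ at $0$. With $\ell=(d\theta)^{1/(2m+1)}$ we have, uniformly on compact sets~\cite[Section~3.3]{BBW},
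\begin{equation}\label{eq:edge}
\ell K(\lfloor b\theta+x\ell\rfloor,\lfloor b\theta+y\ell\rfloor)\to\mathcal A(x,y):=\int_0^\infty\Ai_{2m+1}(x+v)\Ai_{2m+1}(y+v)\dd v,
\end{equation}
where $\Ai_{2m+1}(x)=\frac1{2\pi i}\int_{1+i\R}\exp\big[(-1)^{m-1}\frac{\zeta^{2m+1}}{2m+1}-x\zeta\big]\dd\zeta$. The edge is multicritical if $m\ge2$.

\subsection{Main results}

\paragraph{Positivity near the limit shape} For $v\ge0$ let $\Lambda(v)=x+v$, where $x\le b$ solves $\int_x^\infty\varrho=v$. This is the limit shape. It is continuous in $(v,\gamma)$ and non-increasing in $v$, with $\Lambda(0)=b$ and $\Lambda(v)=0$ for $v\ge\tilde b$. We call $\lambda$ \emph{$\varepsilon$-close} if
\begin{equation}\label{eq:close}
|\lambda_i/\theta-\Lambda(i/\theta)|\le\varepsilon\ \text{ for all } i,\qquad \lambda_i=0\ \text{ for } i>(\tilde b+\varepsilon)\theta .
\end{equation}
We call $\gamma$ \emph{regular} if $p'>0$ on $[-1,1]$.

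\begin{theorem}\label{thm:pos}
The following are equivalent.
\begin{itemize}
\item[(a)] The sequence $\gamma$ is regular.
\item[(b)] There is $\varepsilon>0$ such that, for all large $\theta$, every $\varepsilon$-close partition has $s_\lambda[\theta\gamma]>0$.
\item[(c)] There is $c>0$ such that $P_-\le e^{-c\theta}$ for all large $\theta$.
\end{itemize}
\end{theorem}

Statement (b) is deterministic, and puts no condition on the microscopic structure of $\lambda$.

\paragraph{Split Fermi seas} We say that $I_x$ is \emph{split} if $D-x$ changes sign at least twice on $(0,\pi)$. If $D$ is not monotone on $[0,\pi]$, this happens for an interval of values of $x$, at most one of which has $\varrho(x)=\frac12$.

Some signs can be removed by a change of gauge $c_k\mapsto\eta(k)c_k$, where $\eta:\Z\to\{\pm1\}$. For instance, replacing $\gamma_r$ by $(-1)^r\gamma_r$ only multiplies $s_\lambda$ by $(-1)^{|\lambda|}$. We therefore consider the sign in an arbitrary gauge,
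\[
\sigma_\eta(\lambda)=\sgn s_\lambda[\theta\gamma]\,\prod_{i\ge1}\eta(k_i)\eta(-i).
\]

\begin{theorem}\label{thm:split}
Suppose that $I_x$ is split and $\varrho(x)\ne\frac12$. Let $\mathcal W=\{k:|k-x\theta|\le L_\theta\}$, where $L_\theta\to\infty$ arbitrarily slowly. Then
\[
\sup_\eta\ \E\,\big|\E[\sigma_\eta\mid S\setminus\mathcal W]\big|\to0\qquad\text{as }\theta\to\infty .
\]
In particular, $P_\pm\to\frac12$ whenever $D$ is not monotone on $[0,\pi]$.
\end{theorem}

Thus the sign cannot be predicted even from the entire configuration outside a small window. It is, for example, asymptotically independent of the edge fluctuations.

\paragraph{Marginal models} Between these two regimes lie the decreasing dispersions for which $p'$ has a zero in $[-1,1]$.

\begin{theorem}\label{thm:marg}
Suppose that $D$ is decreasing on $[0,\pi]$.
\begin{itemize}
\item[(i)] If $D''(0)=0$ or $D''(\pi)=0$, then $\liminf_{\theta\to\infty}\min(P_+,P_-)>0$.
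\item[(ii)] If $D'$ vanishes in $(0,\pi)$, then $P_-\ge\exp(-C\theta^{1/4})$ for some $C$ and all large $\theta$.
\end{itemize}
\end{theorem}

For the family $\gamma=(1,\gamma_2,0,\ldots)$ of~\cite{BS,Wa} we have $p'(y)=2+16\gamma_2y$. Hence $P_-$ is exponentially small for $|\gamma_2|<\frac18$, stays away from $0$ and $1$ for $|\gamma_2|=\frac18$, and tends to $\frac12$ for $|\gamma_2|>\frac18$.

\subsection{Outline}
In Section~\ref{sec:pos} we prove that (a) implies (b), by following the zeros of an entire function along a deformation to the Plancherel case. In Section~\ref{sec:split} we prove Theorem~\ref{thm:split}, by combining number rigidity with a count of sign changes. Section~\ref{sec:marg} treats the marginal models and shows that (c) implies (a). Appendix~\ref{app} contains the routine estimate by which (b) implies (c).

\section{Positivity near the limit shape}\label{sec:pos}

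In this section $\gamma$ varies over the segment $\mathcal C$ joining a given regular sequence to $\gamma^0=(1,0,\ldots)$. Every point of $\mathcal C$ is regular.

\subsection{An interpolation problem}

\paragraph{The action} We have $V'(u)=p(\cosh u)$, and $\Im V''(s+i\phi)/\sin\phi\to p'(\cos\phi)$ uniformly as $s\to0$. Fix $a\in(0,1)$ such that, throughout $\mathcal C$, we have $\Re p'>0$ on the filled ellipse $\{\cosh u:|\Re u|\le a\}$ and
\begin{equation}\label{eq:ImV}
\Im V''(s+i\phi)>0\qquad\text{for }0\le s\le a,\ 0<\phi<\pi .
\end{equation}
As the ellipse is convex, $p$ is injective on it. We have $\Im V'\ge0$ on the rectangle $\mathcal R=[0,a]+i[0,\pi]$, and $V''(s)>0>V''(s+i\pi)$ for $0<s\le a$. The sets
\[
\Omega_r=\{V'(u):|\Re u|<r\},\qquad 0<r\le a,
\]
are nested Jordan domains containing $[-\tilde b,b]$, and $V'$ maps $\mathcal R$ bijectively onto the upper half of $\overline{\Omega}_a$. Define
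\[
\Psi(x)=\Psi(\bar x)=\Re\big(V(w)-xw\big)\qquad\text{for }x=V'(w),\ w\in\mathcal R .
\]
On the real axis, $\Psi$ is positive to the left of $[-\tilde b,b]$, zero on it and negative to its right. Its upward normal derivative there is $\Im w=\pi\varrho(x)$. Fix $A$ such that $|x|<A-1$ on every $\overline\Omega_a$, and let $U(x)=\int_{-A}^b\log|x-t|\varrho(t)\dd t$. The normal derivatives of $\Psi$ and $U$ have the same jump, so $\Psi-U$ is harmonic in $\Omega_a$.

\paragraph{Real partitions} Let $N=\lceil A\theta\rceil$. We now allow the parts $\lambda_1\ge\dots\ge\lambda_N\ge0$ to be real. The points $k_i=\lambda_i-i$ remain at least $1$ apart, and~\eqref{eq:close} defines a convex set containing the real partition with parts $\theta\Lambda(i/\theta)$. For a non-zero $q=(q_0,\ldots,q_N)\in\R^{N+1}$, set
\begin{equation}\label{eq:f}
F(u)=e^{\theta\xi(e^u)}\sum_{j=0}^Nq_je^{-ju},\qquad f(y)=\frac1{2\pi i}\int_{a'-i\pi}^{a'+i\pi}F(u)e^{-yu}\dd u .
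\end{equation}
We take $a'=a$, except that at $\gamma^0$ we allow any $a'\in[a,\infty]$. The function $f$ is entire and real on $\R$, and $F(u)=\sum_{k\in\Z}f(k)e^{ku}$. We can write $f(y)=\sum_jq_jh(y+j)$, where $h$ is entire and $h(n)=h_n$ for $n\in\Z$. So
\[
\Delta=\det_{1\le i,j\le N}h(k_i+j)
\]
is a continuous extension of $s_\lambda[\theta\gamma]$ to real partitions.

Call $q$ \emph{admissible} if $f(k_1)=\dots=f(k_N)=0$. Admissible vectors always exist, and $\Delta=0$ exactly when one of them has $q_0=0$. For admissible $q$ we have the entire function
\[
\tilde f(x)=f(\theta x)/\Pi(x),\qquad \Pi(x)=\prod_{i=1}^N(x-k_i/\theta).
\]
The main step is to show that zeros of $\tilde f$ cannot enter a fixed neighbourhood of the bulk.

\begin{proposition}\label{prop:boot}
There are $\rho\in(0,a)$, $\varepsilon\in(0,1)$ and $\theta_0$ with the following property. Let $\theta\ge\theta_0$ and $\gamma\in\mathcal C$, let $a'$ be allowed, let $\lambda$ be an $\varepsilon$-close real partition, and let $q$ be admissible. If $\tilde f$ has no zero in $\Omega_\rho$, then it has no zero in $\overline\Omega_\rho$, and $q_0\neq0$.
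\end{proposition}

\begin{proof}[Proof that (a) implies (b)]
Fix $\theta\ge\theta_0$ and an $\varepsilon$-close $\lambda$. First move $\lambda$ linearly to $(\theta\Lambda(i/\theta))_i$. Then move $\gamma$ to $\gamma^0$, with $\lambda$ following the limit shape. Finally increase $a'$ to $\infty$. At the end of this path, Hankel's formula gives
\[
h(y+j)=\frac{\theta^{y+j}}{\Gamma(y+j+1)}=\frac{\theta^{y+j}}{\Gamma(y+N+1)}\,(y+j+1)\cdots(y+N).
\]
There $\Delta$ is a positive multiple of $\prod_{i<j}(k_i-k_j)>0$. Moreover $\tilde f$ is a multiple of $\theta^{\theta x}/\Gamma(\theta x+N+1)$, which has no zero in $\Omega_\rho$.

Consider the pairs formed by a point of the path and a line of admissible vectors. They form a compact space which maps onto an interval with connected fibres, so this space is connected. The subset on which $\tilde f$ has no zero in $\Omega_\rho$ is non-empty. It is closed by Hurwitz's theorem and open by Proposition~\ref{prop:boot}, so it is the whole space. Hence $q_0\ne0$ for every pair. It follows that $\Delta$ never vanishes along the path, and is positive at its start.
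\end{proof}

\subsection{Counting zeros by saddle point analysis}

To prove Proposition~\ref{prop:boot}, it is enough to establish its conclusion eventually along any sequence of data with $\theta\to\infty$, $\varepsilon\to0$ and $\gamma$ convergent. Fix such a sequence. Contours and limits will refer to the limiting $\gamma$, which changes our exponential bounds only by factors $e^{o(\theta)}$.

Normalise $q$ so that $\max_{\Re u=0}|F|=1$. The function
\[
B(z)=e^{\theta\xi(1/z)}\sum_jq_jz^{-j}
\]
is holomorphic for $0<|z|\le\infty$, with $B(\infty)=q_0$ and $F(u)=e^{\theta V(u)}B(e^u)$. By the maximum principle $|B|\le1$ for $|z|\ge1$. Since $\Re V(s+i\phi)\le V(s)$ for $0\le s\le a$, we obtain
\begin{equation}\label{eq:apriori}
|F(u)|\le e^{\theta\Re V(u)}\quad(\Re u\ge0),\qquad |f(k)|\le e^{\theta V(s)-ks}\quad(k\in\Z,\ 0\le s\le a).
\end{equation}

We use the saddle point formula in the following form. Let $G$ and $A_\theta$ be holomorphic near $w_0$, with $\theta^{-1}\log|A_\theta|\to\Re G$ uniformly, $G'(w_0)=x_0$ and $G''(w_0)\ne0$. Take a short arc which passes through $w_0$ from one valley of $\Re(G(w)-x_0w)$ to the other. Along it, uniformly for $x$ near $x_0$,
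\begin{equation}\label{eq:saddle}
\int A_\theta(w)e^{-\theta xw}\dd w\sim\sqrt{\frac{2\pi}{-\theta G''(w_\theta)}}\,A_\theta(w_\theta)e^{-\theta xw_\theta},
\end{equation}
where $w_\theta$ is the unique solution of $A_\theta'/A_\theta=\theta x$ near $w_0$. This is the usual formula for the phase $\theta^{-1}\log A_\theta$, which up to constants converges to $G$ with all its derivatives.

\begin{lemma}\label{lem:count}
There is $\rho\in(0,a/3)$, depending only on $\mathcal C$ and $a$, such that:
\begin{itemize}
\item[(i)] We have $\theta^{-1}\log|f(\theta x)|\le\Psi(x)+o(1)$ locally uniformly on $\Omega_{3\rho}\setminus[-\tilde b,b]$.
\item[(ii)] Let $0<r<3\rho$, and suppose that $\theta^{-1}\log|F|\to\Re V$ uniformly in a strip around $\Re u=r$. Then eventually $B$ has no zero in $e^r\le|z|\le\infty$, and $\tilde f$ has no zero in $\Omega_r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w=r+i\phi\in\mathcal R$ with $r>0$, let $x=V'(w)$, and put $\Phi(u)=\Re(V(u)-xu)$. The derivative of $\Phi$ in the upward direction is $\Im x-\Im V'(u)$. We choose the path in~\eqref{eq:f} as follows.

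\emph{Case $0<\phi<\pi$.} Take the segment of slope $1$ through $w$, with ends $e_-$ (below) and $e_+$ (above) on $\partial\mathcal R$. The second derivative of $\Phi$ along it is $-\Im V''$, so $\Phi$ has a strict maximum at $w$ by~\eqref{eq:ImV}.

From $e_+$ follow $\partial\mathcal R$ to $a+i\pi$. If $e_+$ is on the top side, then at $e_+$ the function $\Phi$ decreases diagonally and increases upwards. It therefore decreases to the right, and continues to do so by concavity. If $e_+$ is on the right side, then $\Phi<\Phi(w)$ between $e_+$ and $a+i\pi$, provided that $r$ is small. Indeed, for $r=0$ and any $\phi\in[0,\pi-a]$ we have $\Phi(e_+)<\Phi(w)$, and $\Phi$ is non-increasing up the right side because $x$ is real. By compactness the strict inequality persists for $r\le3\rho$, uniformly on $\mathcal C$, and this fixes $\rho$.

From $e_-$ go straight down to $\Im u=-\pi$, and then right to $a-i\pi$. On the vertical piece $\Im V'\le0<\Im x$, so $\Phi$ decreases. For the horizontal piece, note that
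\[
\Phi(s-i\pi)\le\Phi(s-i\varphi)\le\Phi(s+i\varphi)\qquad\text{for }0\le\varphi\le\pi,
\]
with at least one inequality strict. The part of the path in $\mathcal R$ meets each line $\Re u=s$ concerned, so $\Phi<\Phi(w)$ on this piece too.

\emph{Case $\phi=0$.} Use the polygonal path through $a-i\pi$, $r-i\pi$, $r+i\pi$ and $a+i\pi$. Along it $\Phi$ decreases away from $w$.

\emph{Case $\phi=\pi$.} By periodicity, the integral in~\eqref{eq:f} is $\int_{-i\pi}^{i\pi}+(1-e^{2\pi iy})\int_{i\pi}^{a+i\pi}$. On the first segment $\Phi=0$. On the second it is strictly concave, with a positive maximum at $w$.

If $a'>a$, we add the pieces $[a,a']\pm i\pi$. There $V=2\sinh$, and $\Phi$ is decreasing and concave, so they are negligible. Now (i) follows from~\eqref{eq:apriori}, since $\Phi(w)=\Psi(x)$.

For (ii), increase $r$ by $O(1/\theta)$ so that $\partial\Omega_r$ meets the negative axis at $-(n+\frac12)/\theta$, with $n$ an integer. By~\eqref{eq:saddle} and compactness, on the upper half of $\partial\Omega_r$ we have
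\[
f(\theta x)=\big(\kappa(x)+o(1)\big)\,\frac{F(w_\theta)\,e^{-\theta xw_\theta}}{\sqrt{2\pi\theta V''(w_\theta)}} .
\]
Here $\kappa=1-e^{2\pi i\theta x}$ near the left end and $\kappa=1$ elsewhere. As $\partial\Omega_r$ meets the axis at a right angle, $\Re\kappa$ is bounded below by a positive constant. Let $x$ run from right to left. Since $q$ is real, $w_\theta$ runs from the line $\Im u=0$ to the line $\Im u=\pi$, and $V$ is real on both lines. Let $Z$ be the number of zeros of $B$ in $e^r\le|z|\le\infty$. The arguments of $F(w_\theta)$, $e^{-\theta xw_\theta}$ and $V''(w_\theta)^{-1/2}$ change by $-\pi Z$, $\pi(n+\frac12)$ and $-\frac\pi2$ respectively. By symmetry and the argument principle, $f(\theta x)$ has exactly $n-Z$ zeros in $\Omega_r$. But it vanishes at the $n$ points $k_1/\theta,\ldots,k_n/\theta$, which all lie in $\Omega_r$. Hence $Z=0$ and there are no further zeros.
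\end{proof}

\subsection{Proof of Proposition~\ref{prop:boot}}

We now assume that $\tilde f$ has no zero in $\Omega_\rho$ along our sequence.

\paragraph{The size of $f$} The measures $\theta^{-1}\sum_{i\le N}\delta_{k_i/\theta}$ converge to $\varrho(t)\dd t$ on $[-A,b]$, and the $k_i$ are at least $1$ apart. So $\theta^{-1}\log|\Pi|\le U+o(1)$ on $\Omega_a$, with uniform convergence to $U$ where $\theta x$ is at distance at least $\frac14$ from all the $k_i$. Consider the subharmonic function
\[
\delta_\theta=\theta^{-1}\log|\tilde f|-(\Psi-U).
\]
By Lemma~\ref{lem:count}(i) it is at most $o(1)$ on $\partial\Omega_{2\rho}$, adjusted by $O(1/\theta)$ as above, and hence also inside. It is harmonic in $\Omega_\rho$. By Harnack's inequality, either $\delta_\theta\to0$ locally uniformly in $\Omega_\rho$, or $\delta_\theta\le-c<0$ on $\overline\Omega_{\rho/2}$ along a subsequence.

In the second case $f(k)$ is exponentially small for $-(\tilde b+\varepsilon)\theta\le k\le\theta V'(\rho/2)$, since $\Psi(k/\theta)\le o(1)$ there. It vanishes at smaller integers. The sum of $|f(k)|$ over larger integers is exponentially small, by~\eqref{eq:apriori} with $s=\rho/2$. So $\sum_k|f(k)|\to0$, contradicting our normalisation.

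Therefore $\delta_\theta\to0$. In $\Omega_\rho$ we thus have $\theta^{-1}\log|f(\theta x)|\le\Psi+o(1)$, with locally uniform convergence to $\Psi$ off $(-\infty,b]$. Near real points of $\Omega_\rho$ to the left of $-\tilde b$, the function $f(\theta x)/\sin\pi\theta x$ is holomorphic and has no zero, and
\begin{equation}\label{eq:frozen}
\theta^{-1}\log|f(\theta x)/\sin\pi\theta x|\to\Psi(x)-\pi|\Im x|
\end{equation}
uniformly (close to $\theta^{-1}\Z$, use the maximum principle).

\paragraph{The size of $F$} We claim that for small $s>0$ we have $\theta^{-1}\log|F|\to\Re V$ uniformly near each point $u=s+i\phi$. By symmetry we may take $0\le\phi\le\pi$. Let $C$ be a path in the upper half-plane with real ends $x_-<x_+$, which it approaches non-tangentially. Move it by $O(1/\theta)$ so that $\theta x_\pm\in\Z+\frac12$. By the residue theorem,
\begin{equation}\label{eq:inverse}
F(u)=\int_{\theta C}\frac{f(y)e^{yu}}{1-e^{2\pi iy}}\dd y+\int_{\theta\bar C}\frac{f(y)e^{yu}}{e^{2\pi iy}-1}\dd y+\sum_{k\notin[\theta x_-,\theta x_+]}f(k)e^{ku}.
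\end{equation}
For $x=V'(w)$ with $w\in\mathcal R':=[0,\rho/2]+i[0,\pi]$, put
\[
T(w)=\Psi(x)+\Re(xu)=\Re\big(V(w)-V'(w)(w-u)\big),
\]
so that $T(u)=\Re V(u)$. The exponential growth rate of the first integrand is at most $T$, and that of the second is at most $T-2(\pi-\phi)\Im x$.

\emph{Case $0<\phi<\pi$.} Along $w=u+te^{-i\pi/4}$ we have $\dd T/\dd t=-t\Im V''(w)$, so $T$ has a strict maximum at $u$. Follow this segment to $\partial\mathcal R'$ in both directions. If it ends on the right side, continue down to the corner $\rho/2$. For small $s$ we have $T<T(u)$ on this last piece, uniformly in $\phi$. Indeed, for $s=0$ we have $T(u)=0$, while $T(w)=\Psi(x)-\phi\Im x$ is non-increasing in $\phi$ and is negative when the segment ends at $w$. Compactness extends the inequality to small $s$.

Let $C$ be the image of this path under $V'$. Then $x_-\le b$, and $x_+=V'(s_+)$ with $s_+>s$. Apply~\eqref{eq:apriori} with the parameters $s_+$ and $0$ respectively. The right tail of the sum in~\eqref{eq:inverse} has rate at most $T(s_+)$, and the left tail has rate at most $sx_-\le\Psi(x_-)+sx_-$. These bounds are the values of $T$ at the ends of the path, so they are less than $T(u)$. The saddle point $x=V'(u)$ of the first integral therefore dominates, and~\eqref{eq:saddle} gives the claim.

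\emph{Case $\phi=\pi$.} Use the same path, which now starts at $x_-=V'(u)<-\tilde b$. The left tail vanishes. The two integrals form a single integral of $f(y)e^{y(u-i\pi)}/(2i\sin\pi y)$ through $\theta x_-$, and~\eqref{eq:frozen} applies there. Along the real axis the rate has a non-degenerate minimum at $x_-$, so $C$ and $\bar C$ lie in opposite valleys. Again~\eqref{eq:saddle} gives the claim.

\emph{Case $\phi=0$.} Near $x_0=V'(u)>b$ we have $T=T(u)-\Re\big[(x-x_0)^2\big]/2V''(u)+O(|x-x_0|^3)$. Let $C$ be a small semicircle centred at $x_0$. Separate $\int f(y)e^{yu}\dd y$ from the first integral and move it to the real diameter, where~\eqref{eq:saddle} applies. What remains of both integrals has rate at most $T-2\pi\Im x$, which is less than $T(u)$ on $C$. The right tail is bounded as before. The left tail is negligible because $\Psi(x)+sx$ increases on $[-\tilde b,x_0]$. This proves the claim.

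\paragraph{Conclusion} By Lemma~\ref{lem:count}(ii) with $r=s$, the function $B$ has no zero in $e^s\le|z|\le\infty$. In particular $q_0\ne0$. Now $\theta^{-1}\log|B|$ is harmonic and non-positive for $|z|>e^s$, and tends to $0$ near the circle $|z|=e^s$. By Harnack's inequality it tends to $0$ locally uniformly in this domain. We can therefore apply Lemma~\ref{lem:count}(ii) again with $r=2\rho$, and $\tilde f$ has no zero in $\Omega_{2\rho}\supset\overline\Omega_\rho$. \qed

\section{Random signs for split Fermi seas}\label{sec:split}

Fix $x$ as in Theorem~\ref{thm:split}, write $\varrho=\varrho(x)$, and measure site labels from $\lfloor x\theta\rfloor$. We will construct a non-negative random variable which is exactly orthogonal to $\sigma_\eta$, and which concentrates around a positive mean.

\subsection{Conditional ground states}

Let $W$ be a fixed finite interval, and condition on $\omega=S\setminus W$. This determines $n=|S\cap W|$. In the determinant~\eqref{eq:JT} only $n$ consecutive rows now vary, and the other rows are linearly independent. By column operations, $s_\lambda$ is a constant times the maximal minor with rows $S\cap W$ of a real $|W|\times n$ matrix. Let $Q=Q(\omega)$ be the orthogonal projection onto the column span of that matrix. Let $\psi_\omega(X)$, for $X\subset W$ with $|X|=n$, be the normalised conditional amplitude. It is a Slater determinant, so
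\begin{equation}\label{eq:slater}
\psi_\omega(X)\psi_\omega(X')=\det Q_{X,X'},\qquad Q(k,l)=\langle\psi_\omega,c_k^\dagger c_l\psi_\omega\rangle .
\end{equation}
In particular $\E Q=K|_W$.

We first show that $Q$ is almost determined by finitely many sites. Conditional kernels of this kind are studied in~\cite{BQS,Ol}, and the choice of test function is the number rigidity argument of~\cite{Gh}. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

\begin{lemma}\label{lem:local}
For each $\delta>0$ there is a finite set $W'$, disjoint from $W$, such that $\bar Q=\E[Q\mid S\cap W']$ satisfies $\limsup_\theta\E\|Q-\bar Q\|_2^2\le\delta$. The same bound holds for every fixed translate of $(W,W')$.
\end{lemma}

\begin{proof}
Let $H$ be the set of empty sites of $W'$. By~\eqref{eq:slater} and Wick's theorem,
\[
\bar Q=K_{W,W}-K_{W,W'}(K_{W',W'}-\mathbf 1_H)^{-1}K_{W',W},
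\]
and, given $S\cap W'$, the process $S\cap W$ is determinantal with kernel $\bar Q$. Its number of points has conditional variance $\tr(\bar Q-\bar Q^2)$. Since $Q^2=Q$, we get
\[
\E\|Q-\bar Q\|_2^2=\E\tr(\bar Q-\bar Q^2)=\E\Var\big(|S\cap W|\bigm|S\cap W'\big)\le\Var\sum_{k\in S}g(k)
\]
for every $g$ which equals $1$ on $W$ and is supported in $W\cup W'$. By~\eqref{eq:local} the right side tends to $\frac12\sum_{k,l}(g(k)-g(l))^2K_x(k-l)^2$, and $|K_x(j)|\le C/|j|$. If $W\subset[-L,L]$, take $g(k)=(1-\log_+(|k|/L)/\log M)_+$. The sum is then $O(1/\log M)$.
\end{proof}

\subsection{Both signs occur in a window}

Write $\eta_X=\prod_{k\in X}\eta(k)$ and $t_-=\max(-t,0)$. For a real symmetric matrix $0\le Q\le1$ on $W$ and a set $X\subset W$, define
\[
Y(Q,X)=\sum_{X'\subset W,\ |X'|=|X|}\det Q_{X',X'}\,\big(\eta_X\eta_{X'}\det Q_{X,X'}\big)_- .
\]
This is non-negative, bounded and Lipschitz in $Q$, with constants depending only on $|W|$. Put $Y_W=Y(Q(\omega),S\cap W)$. By~\eqref{eq:slater},
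\begin{equation}\label{eq:balance}
\E[\sigma_\eta Y_W\mid\omega]=\sum_{X,X'}\sigma_\eta(X)\,|\psi_\omega(X)\psi_\omega(X')|^3\,\mathbf 1\{\sigma_\eta(X)=-\sigma_\eta(X')\}=0,
\end{equation}
because the summand is antisymmetric in $X$ and $X'$.

\begin{lemma}\label{lem:both}
There are $L$ and $c_0>0$ such that $\liminf_\theta\min_\eta\E Y_W\ge c_0$ for each fixed interval $W$ of $L$ sites.
\end{lemma}

\begin{proof}
We have $\E Y_W=\E\,y(Q)$ for a continuous function $y\ge0$ on the compact set of projections. It vanishes exactly when the non-zero maximal minors of the subspace $\eta\operatorname{Ran}Q$ all have one sign. The laws of random projections with mean $K_x|_W$ form a compact set. This set does not depend on the position of $W$, and it contains every limit point of the law of $Q(\omega)$. As there are finitely many gauges on $W$, it suffices to show that for large $L$ no such law has $y(Q)=0$ almost surely.

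Suppose that one does. The Gantmacher--Krein theorem states that if an $n$-dimensional subspace of $\R^L$ has non-negative maximal minors, then its non-zero vectors change sign at most $n-1$ times. Its orthogonal complement also has non-negative maximal minors once the $k$th coordinate is multiplied by $(-1)^k$; see~\cite{GK,Ka}. Hence, for any vector $v$, the sequence $\eta(k)(Qv)(k)$ has at most $\tr Q$ sign changes, and $(-1)^k\eta(k)((1-Q)v)(k)$ has at most $L-\tr Q$. Note that $\E\tr Q=\varrho L$.

Take $v(k)=\cos(k\phi+\alpha)$, where $\phi\in(0,\pi)$ and $\alpha$ is an independent uniform angle. If $\tau$ is the fraction of bonds of $W$ with $\eta(k)=\eta(k+1)$, the expected number of sign changes of $\eta v$ is $(L-1)\nu(\phi)$, where
\[
\nu(\phi)=\tau\frac\phi\pi+(1-\tau)\Big(1-\frac\phi\pi\Big).
\]
If $D(\phi)>x$, then as $L\to\infty$,
\[
\E\|v-Qv\|^2=\frac1{4\pi}\int_{[-\pi,\pi]\setminus I_x}\frac{\sin^2(L(\phi-\phi')/2)}{\sin^2((\phi-\phi')/2)}\dd\phi'=O(1).
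\]
At a site where $Qv$ does not have the strict sign of $v$, either $|v|\le L^{-1/3}$ or $|v-Qv|\ge L^{-1/3}$. The expected number of such sites is $O(L^{2/3})$. Therefore $\nu(\phi)\le\varrho+O(L^{-1/3})$. If $D(\phi)<x$, the same argument with $1-Q$ gives $\nu(\phi)\ge\varrho-O(L^{-1/3})$.

Since $I_x$ is split, $D-x$ has alternating signs at three fixed angles in $(0,\pi)$. The three resulting inequalities force the affine function $\nu-\varrho$ to be $O(L^{-1/3})$ on all of $[0,\pi]$, uniformly in $\eta$. But $\nu(\pi/2)=\frac12\ne\varrho$, a contradiction for large $L$.
\end{proof}

\subsection{Averaging over windows}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Fix $L$ as in Lemma~\ref{lem:both}, and let $\delta>0$. All the estimates below are uniform in $\eta$. By Lemma~\ref{lem:local} we can choose $W'$ so that $\bar Y_W=Y(\bar Q,S\cap W)$ satisfies $\E|Y_W-\bar Y_W|\le\delta+o(1)$. The variable $\bar Y_W$ is bounded and depends only on $S\cap(W\cup W')$.

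Since $K_x(j)\to0$ as $|j|\to\infty$, the restrictions of the limiting process to two distant translates of $W\cup W'$ are nearly independent in total variation. We can therefore fix sufficiently many, sufficiently distant translates $W_1,\ldots,W_M$ so that $\Var(M^{-1}\sum_j\bar Y_{W_j})\le\delta^2+o(1)$. Then $\mathcal Y=M^{-1}\sum_jY_{W_j}$ satisfies
\[
\E|\mathcal Y-\E\mathcal Y|\le3\delta+o(1),\qquad \E\mathcal Y\ge c_0-o(1).
\]
For large $\theta$ all the $W_j$ lie in $\mathcal W$, so $\E[\sigma_\eta\mathcal Y\mid S\setminus\mathcal W]=0$ by~\eqref{eq:balance}. Consequently
\[
\E\mathcal Y\cdot\E\big|\E[\sigma_\eta\mid S\setminus\mathcal W]\big|\le\E|\mathcal Y-\E\mathcal Y|\le3\delta+o(1).
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Marginal models}\label{sec:marg}

Write $\psi=\psi_+-\psi_-$ for the decomposition into positive and negative parts, so that $\|\psi_\pm\|^2=P_\pm$. An operator $O$ with non-negative matrix entries in the basis of configurations satisfies
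\begin{equation}\label{eq:witness}
\langle\psi,O\psi\rangle\ge-2\|O\|\sqrt{P_+P_-}.
\end{equation}

\subsection{Multicritical edges}

\begin{proof}[Proof of Theorem~\ref{thm:marg}(i)]
Conjugating $\lambda$ amounts to replacing $\gamma_r$ by $(-1)^{r-1}\gamma_r$ in $s_\lambda$, and hence $D(\phi)$ by $-D(\pi-\phi)$. So we may assume that~\eqref{eq:edge} holds with $m\ge2$.

Let $u,v$ be non-negative unit vectors supported in a finite interval $W$, and write $c(v)=\sum_kv(k)c_k$. The operator $O=c(u)^\dagger\mathbf 1\{S\cap W=\emptyset\}c(v)$ moves a lone particle within $W$, so its entries are non-negative. Its norm is at most $1$. By Wick's theorem,
\[
\|\mathbf 1\{S\cap W\ne\emptyset\}c(v)\psi\|^2\le\sum_{k\in W}\|c_kc(v)\psi\|^2\le\langle v,Kv\rangle\tr K|_W .
\]
Together with~\eqref{eq:witness} and the Cauchy--Schwarz inequality, this gives
\[
2\sqrt{P_+P_-}\ge-\langle u,Kv\rangle-\sqrt{\langle u,Ku\rangle\langle v,Kv\rangle}\,\tr K|_W .
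\]
Take $u$ and $v$ constant on short intervals at the edge scale. By~\eqref{eq:edge}, it is enough to find $x<y$ with
\begin{equation}\label{eq:goal}
\frac{\mathcal A(x,y)}{\sqrt{\mathcal A(x,x)\mathcal A(y,y)}}<-\int_x^y\mathcal A(t,t)\dd t .
\end{equation}

Put $\kappa=x^{1/2m}$ and $\alpha=\frac{(m-1)\pi}{2m}>0$. Then
\[
\Ai_{2m+1}(x+t/\kappa)=\frac\kappa{2\pi i}\int_{\cos\alpha+i\R}e^{\kappa^{2m+1}\varphi(\zeta)-t\zeta}\dd\zeta,\qquad \varphi(\zeta)=(-1)^{m-1}\frac{\zeta^{2m+1}}{2m+1}-\zeta .
\]
On this line the critical points of $\Re\varphi$ have arguments $j\pi/2m$ with $|j|\le m-1$. The critical values are $\cos\alpha\,\big((-1)^{m-1+j}|\zeta|^{2m}/(2m+1)-1\big)$. So the maximum is attained exactly at the saddle points $e^{\pm i\alpha}$, where it is non-degenerate. As $x\to+\infty$, Laplace's method gives
\[
\Ai_{2m+1}(x+t/\kappa)=\Re\big(C_x\exp(-te^{i\alpha})\big)+o(|C_x|)
\]
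for a complex number $C_x\neq0$ tending to $0$. The left side is $O(|C_x|e^{-t\cos\alpha})$ for all $t\ge0$, so the expansion also holds in $L^2(\R_+,\dd t)$. The main term has norm comparable to $|C_x|$, and shifting $t$ by $\pi/\sin\alpha$ multiplies it by a negative constant. With $y=x+\pi/(\kappa\sin\alpha)$, the left side of~\eqref{eq:goal} therefore tends to $-1$, while the right side tends to $0$.
\end{proof}

\subsection{Inflection points in the bulk}

We now prove Theorem~\ref{thm:marg}(ii). Let $D(\chi+\delta)-D(\chi)\sim-d\delta^{n-1}$, where $\chi\in(0,\pi)$, $d>0$ and $n\ge4$ is even. Put $\ell=(d\theta)^{1/n}$ and measure site labels from $\lfloor\theta D(\chi)\rfloor$. If the statement fails, then $\ell^{-1}\log P_-\to-\infty$ along a sequence, which we fix. We show that this forces the linear statistics at scale $\ell$ to be asymptotically Gaussian, and then that they are not. The first step is modelled on Hudson's theorem~\cite{Hu} that a pure state with a non-negative Wigner function is Gaussian.

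\paragraph{The kernel at scale $\ell$} In the original labels, \eqref{eq:K} reads
\[
K(k,l)=\frac1{(2\pi i)^2}\iint\frac{e^{\theta V(u)-ku}\,e^{-\theta V(v)+lv}}{e^{u-v}-1}\dd u\,\dd v,
\]
where each contour covers one vertical period and $\Re u>\Re v$. As in~\cite[Section~2.2]{Wa}, move the contours to $u=i\phi+\epsilon(\cos\chi-\cos\phi)$ and $v=i\phi'-\epsilon(\cos\chi-\cos\phi')$, with $\epsilon>0$ small. The residue at $u=v$ gives $K^0(k,l)=\frac{\sin\chi(k-l)}{\pi(k-l)}$. On the new contours $\Re(V(u)-D(\chi)u)\le-c\big||\phi|-\chi\big|^n$, and the opposite bound holds for $v$. In the shifted labels we thus have
\[
K=K^0+R,\qquad R(k,l)=\iint e^{-ku+lv}\dd\mu(u,v),
\]
for a complex measure $\mu$. For each $C$, the measure $\ell e^{C\ell(|\Re u|+|\Re v|)}\dd|\mu|$ has bounded mass and concentrates at $u=v=\pm i\chi$. The single integral over the $u$ contour likewise gives $J_k=O(1/\ell)$ for $k=O(\ell)$.

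Substitute $u=-i\chi-i\zeta/\ell$ and $v=-i\chi-i\omega/\ell$, and add the conjugate contribution. Uniformly for distinct $k,l=O(\ell)$, with $x=k/\ell$ and $y=l/\ell$, we obtain
\begin{gather}
\ell K(k,l)=2\Re\frac{e^{i\chi(k-l)}\mathcal E(x,y)}{2\pi i(x-y)}+o(1),\label{eq:infl}\\
\mathcal E(x,y)=1-\frac{x-y}{2\pi}\iint\frac{e^{i(\zeta^n-\omega^n)/n+ix\zeta-iy\omega}}{\zeta-\omega}\dd\zeta\,\dd\omega,\notag
\end{gather}
where $\zeta\in e^{i\beta}\R$ and $\omega\in e^{-i\beta}\R$ for a small $\beta>0$.

\paragraph{A factorisation} Let $g\ge0$ be smooth with compact support. Let $\mathsf g$ be multiplication by $g(k/\ell)$, let $\mathsf z$ be the shift on $\Z$, and let $G=\mathsf g\,m(\mathsf z)$ for a Laurent polynomial $m$. Then
\begin{equation}\label{eq:HS}
\|[K,G]\|_2=O(1),\qquad\text{and}\qquad\|[K,G]\|_2\to0\ \text{ if }m(e^{\pm i\chi})=0 .
\end{equation}
For $K^0$ in place of $K$, this follows from the Fourier kernel of the commutator. That kernel is supported where exactly one of $\phi,\phi'$ lies in $[-\chi,\chi]$, and is $O\big(\ell(1+\ell|e^{i\phi}-e^{i\phi'}|)^{-2}|m(e^{i\phi'})|\big)$. Next, $\|[K,G]\|_2^2=\tr G^*(1-K)GK+\tr G(1-K)G^*K$ involves only a window of $O(\ell)$ sites. Restricting $R$ to this window, the correction is $O(\|GR\|_1+\|G^*R\|_1)$. Now $R$ is a $\mu$-integral of rank one operators built from eigenvectors of $\mathsf z$, and $\|[\mathsf z,\mathsf g]\|=O(1/\ell)$. So the properties of $\mu$ give~\eqref{eq:HS}.

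Put $\hat G=\sum_{k,l}G(k,l)c_k^\dagger c_l$. By Wick's theorem $\langle\psi,e^{\hat G}\psi\rangle=\det(1+K(e^G-1))$. Differentiating $e^{-\tau KGK}Ke^{\tau G}K$ in $\tau$ then gives
\[
\mathcal Z_\theta(G):=e^{-\tr KG}\langle\psi,e^{\hat G}\psi\rangle=\det\Big(1+\int_0^1e^{-\tau KGK}KG(1-K)e^{\tau G}K\dd\tau\Big).
\]
By~\eqref{eq:HS}, this is bounded locally uniformly in the coefficients of $m$. The term of degree $j$ in its logarithm is a fixed linear combination of traces $\tr(K_1G\cdots K_jG)$, where the $K_i\in\{K,1-K\}$ are not all equal. Each such trace contains two factors of bounded Hilbert--Schmidt norm.

Inside these traces, $\mathsf z$ commutes with everything up to an error $O(1/\ell)$. Indeed $[\mathsf z,\mathsf g]$ is $\ell^{-1}$ times an operator of the same type as $G$, while $[\mathsf z,K]$ has entries $J_kJ_{l+1}$ and so has trace norm $O(1/\ell)$ on the window. We may thus collect the powers of $\mathsf z$ into a single factor $m(\mathsf z)^j$, placed between a $K$ and a $1-K$. By~\eqref{eq:HS}, along a subsequence the term of degree $j$ tends to $a_jm(e^{i\chi})^j+a_j'm(e^{-i\chi})^j$, with $a_j,a_j'$ independent of $m$. As $\psi$ is real, $\mathcal Z_\theta(G)=\mathcal Z_\theta(G^{\mathsf T})$, and so $a_j=a_j'$.

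Take $m(\mathsf z)=s+t\mathsf z$. By Montel's theorem, $\mathcal Z_\theta$ converges along a subsequence to an entire function $\mathcal Z(s,t)$. With $Z(s)=\mathcal Z(s,0)$, the preceding paragraph gives
\begin{equation}\label{eq:factor}
\mathcal Z(s,t)^2=Z(s+te^{i\chi})\,Z(s+te^{-i\chi}).
\end{equation}
Here $Z$ is the limiting Laplace transform of the centred statistic $\sum_{k\in S}g(k/\ell)$.

\paragraph{Positivity forces Gaussian fluctuations} For $s\in\R$ and $t\ge0$, the off-diagonal entries of $\hat G$ are non-negative and its diagonal is linear in $s$. By Trotter's formula, $e^{-\tr KG}\langle|\psi|,e^{\hat G}|\psi|\rangle$ is log-convex in $s$. It differs from $\mathcal Z_\theta$ by at most $e^{O(\ell)}\sqrt{P_-}$, which tends to $0$. By~\eqref{eq:factor} and conjugation symmetry, $|Z|$ is then log-convex on every horizontal line. So $Z$ has no zeros, and $\Re(\log Z)''\ge0$ on $\mathbb C$. By Liouville's theorem $\log Z$ is quadratic.

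This applies to every subsequential limit, so the third cumulant tends to $0$ for every $g\ge0$. By polarisation, so does the joint cumulant for three such functions with disjoint supports, which is
\[
2\sum_{k_1,k_2,k_3}g_1(k_1/\ell)g_2(k_2/\ell)g_3(k_3/\ell)\,K(k_1,k_2)K(k_2,k_3)K(k_3,k_1).
\]
Insert~\eqref{eq:infl}. The terms containing a factor $e^{\pm2i\chi k_j}$ vanish in the limit. We conclude that $\mathcal E(x,y)\mathcal E(y,z)\mathcal E(z,x)$ is real for all real $x,y,z$.

\paragraph{The fluctuations are not Gaussian} Let $\mathcal P(x)=\int_{e^{i\beta}\R}e^{i\zeta^n/n+ix\zeta}\dd\zeta$. It is an even entire function of order at most $n/(n-1)<2$, and $\mathcal P(0)\ne0$. For real arguments, the definition of $\mathcal E$ gives
\[
\mathcal E(x,x)=1,\qquad\mathcal E(-x,-y)=\mathcal E(x,y)=\overline{\mathcal E(y,x)},\qquad(\partial_x+\partial_y)\mathcal E=-\frac{i(x-y)}{2\pi}\mathcal P(x)\overline{\mathcal P(y)}.
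\]
The reality of the triple product means that $\arg\mathcal E(x,y)=\vartheta(x)-\vartheta(y)$ near the origin, where $\vartheta(x)=\arg\mathcal E(x,0)$. Applying $\partial_x+\partial_y$, we find
\[
\vartheta'(x)-\vartheta'(y)=-\frac{x-y}{2\pi}\Re\frac{\mathcal P(x)\overline{\mathcal P(y)}}{\mathcal E(x,y)} .
\]
Letting $y\to x$ gives $\vartheta''=-|\mathcal P|^2/2\pi$. Now set $y=-x$, where $\mathcal E$ is real. With $H(x)=\int_0^x|\mathcal P|^2$, we obtain
\[
xH'(x)=\mathcal E(x,-x)H(x).
\]
Both sides extend to entire functions, so $H$ has no complex zero other than $0$. Thus $H(x)/x$ is even, has no zeros and has order less than $2$. By Hadamard's theorem it is constant, and so $|\mathcal P|$ is constant on $\R$. However, rotating the contour to $\beta=\pi/2n$ shows that $-\mathcal P''(0)/\mathcal P(0)$ is non-zero with argument $\pi/n<\pi/2$. Hence $|\mathcal P|$ has a strict local maximum at $0$. This contradiction proves Theorem~\ref{thm:marg}(ii). \qed

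\subsection{End of the proof of Theorem~\ref{thm:pos}}

Assume (c). By Theorem~\ref{thm:split}, $D$ is monotone on $[0,\pi]$. If it were increasing, then $K_x(1)=-1/\pi$ at $x=D(\pi/2)$, and~\eqref{eq:witness} with $O=c_{k+1}^\dagger c_k$ would keep $P_-$ away from $0$. So $D$ is decreasing and $p'\ge0$ on $[-1,1]$. Since $p'(1)=-D''(0)$ and $p'(-1)=D''(\pi)$, Theorem~\ref{thm:marg} excludes every zero of $p'$ in $[-1,1]$. Thus (c) implies (a). \qed

\section{Conclusion and perspectives}

The splitting of the Fermi sea can be read from the sign of the Schur function. Regular models are Schur positive on a whole neighbourhood of their limit shape, and they are the only such models. In split models the sign is asymptotically uniform, and no on-site change of signs repairs it.

Some finer questions remain open. At an inflection point in the bulk we have only a stretched exponential lower bound on $P_-$. This suffices for Theorem~\ref{thm:pos}, but we have not decided whether $P_-$ tends to $0$ there. At a multicritical edge we have not shown that $P_-$ converges, and one may ask whether its limit depends only on the orders of the degeneracies. Finally, our proof of Theorem~\ref{thm:split} gives no rate for the decay of the average sign.

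\appendix
\section{Concentration around the limit shape}\label{app}

We show that for any $\gamma$ and $\varepsilon>0$, the partition is $\varepsilon$-close with probability $1-O(e^{-c\theta})$ for some $c>0$. This proves that (b) implies (c).

Since $\Re V(s+i\phi)=sD(\phi)+O(s^3)$, Cauchy's estimate gives
\[
|J_n|\le e^{s(b\theta-n)+Cs^3\theta}\qquad\text{and}\qquad|J_n|\le e^{s(\tilde b\theta+n)+Cs^3\theta}
\]
for small $s>0$. Moreover $K(k,k)=\sum_{n>k}J_n^2$ and $1-K(k,k)=\sum_{n\le k}J_n^2$. So, for each $\delta>0$, it is exponentially unlikely to find a particle above $(b+\delta)\theta$ or a hole below $-(\tilde b+\delta)\theta$.

By these bounds and~\eqref{eq:local}, the number of particles above $x\theta$ has mean $\theta\int_x^\infty\varrho+o(\theta)$. It is distributed as a sum of independent Bernoulli variables~\cite{HKPV}. By Chernoff's bound, a deviation of $\delta\theta$ from the mean is exponentially unlikely. Apply this at the points of a fine finite grid in $[-\tilde b-\delta,b+\delta]$. The function $x\mapsto\int_x^\infty\varrho$ has a uniformly continuous inverse on $(-\infty,b]$, so monotonicity gives~\eqref{eq:close} when $\delta$ and the mesh are small.

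\begin{thebibliography}{99}
\bibitem{BBW} D.~Betea, J.~Bouttier and H.~Walsh, Multicritical Schur measures and higher-order analogues of the Tracy--Widom distribution, arXiv:2307.05303.
\bibitem{BS} S.~Bocini and J.-M.~St\'ephan, Non-probabilistic fermionic limit shapes, arXiv:2007.06621.
\bibitem{BQS} A.~I.~Bufetov, Y.~Qiu and A.~Shamov, Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture, \emph{J. Eur. Math. Soc.} 23 (2021).
\bibitem{Ed} A.~Edrei, On the generating functions of totally positive sequences II, \emph{J. Analyse Math.} 2 (1952).
\bibitem{GK} F.~R.~Gantmacher and M.~G.~Krein, \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}, AMS Chelsea, 2002.
\bibitem{Gh} S.~Ghosh, Determinantal processes and completeness of random exponentials: the critical case, \emph{Probab. Theory Related Fields} 163 (2015).
\bibitem{GG} C.~Grosu and C.~Grosu, The expansion of Wronskian Hermite polynomials in the Hermite basis, arXiv:2006.15534.
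\bibitem{HKPV} J.~B.~Hough, M.~Krishnapur, Y.~Peres and B.~Vir\'ag, Determinantal processes and independence, \emph{Probab. Surv.} 3 (2006).
\bibitem{Hu} R.~L.~Hudson, When is the Wigner quasi-probability density non-negative?, \emph{Rep. Math. Phys.} 6 (1974).
\bibitem{Ka} S.~N.~Karp, Sign variation, the Grassmannian, and total positivity, \emph{J. Combin. Theory Ser. A} 145 (2017).
\bibitem{Ok} A.~Okounkov, Infinite wedge and random partitions, \emph{Selecta Math.} 7 (2001).
\bibitem{Ol} G.~Olshanski, Determinantal point processes and fermion quasifree states, arXiv:2002.10723.
\bibitem{Th} E.~Thoma, Die unzerlegbaren, positiv-definiten Klassenfunktionen der abz\"ahlbar unendlichen, symmetrischen Gruppe, \emph{Math. Z.} 85 (1964).
\bibitem{Wa} H.~Walsh, Interface fluctuations associated with split Fermi seas, arXiv:2311.02056.
\end{thebibliography}

\end{document}
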